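# Optimal Deterministic Half-Space Relaxation for the Multiple-Set Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Half-space relaxation methods for the multiple-set split feasibility problem usually evaluate all $m$ constraints in every iteration. Suppose that the constraints are 1-Lipschitz convex functions and that a solution lies within distance $R$ of the starting point. In the worst case, such methods need order $mR^2/\varepsilon^2$ evaluations to reduce every violation to $\varepsilon\le R/16$. We construct a deterministic half-space method that needs only $O(mR/\varepsilon+R^2/\varepsilon^2)$ evaluations, and we show that this order is optimal among deterministic methods in infinite-dimensional Hilbert spaces. The method stores $O(m)$ vectors and uses neither the operator norm nor Lipschitz constants. For consistent problems, a restarted version does not use $R$ either, and its output converges strongly to the nearest solution as $\varepsilon\to0$. If a bound on the operator norm is known, a variant applies the operator only $O(R/\varepsilon)$ times. We obtain the same optimal evaluation count for minimizing the maximum or the average of $m$ convex functions with a known Lipschitz constant.

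**Keywords:** multiple-set split feasibility problem; relaxed CQ algorithm; oracle complexity; subgradient projection; strong convergence

**MSC:** 47J25; 65K10; 90C25; 90C60

## 1. Introduction

### 1.1. Multiple-Set Split Feasibility Problem

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The Multiple-Set Split Feasibility Problem (MSSFP) of Censor et al. [1] asks for a point of

$$\Omega=\Big\{x\in\bigcap_{i=1}^N C_i:\ Ax\in\bigcap_{j=1}^M Q_j\Big\},\tag{1}$$

where the sets $C_i$ and $Q_j$ are closed and convex. It extends the split feasibility problem [2] and arose from radiation therapy planning. For $N=M=1$, Byrne [3] proposed the CQ algorithm

$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big).$$

Yang [4] replaced the sets by half-spaces obtained from subgradients, and López et al. [5] chose the step size without using $\|A\|$.

Taddele, Kumam, Gebrie and Sitthithakerngkiet [6] combined these ideas with an anchor $u$. They take $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$, where $c_i$ and $q_j$ are convex, are subdifferentiable everywhere, and have subdifferentials that are bounded on bounded sets. We keep these assumptions throughout. If $\Omega\neq\emptyset$, their algorithm converges strongly to $P_\Omega u$. Each iteration builds all $N+M$ half-spaces, selects the farthest of the first $N$, and combines it with the other $M$.

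### 1.2. The Cost of Many Sets

The purpose of half-space relaxation is efficiency, so it is natural to ask how many half-spaces must be built. Put $m=N+M$, $g_i=c_i$ and $g_{N+j}=q_j\circ A$. A *query* evaluates one $g_i$ and one of its subgradients at one point. For this discussion, suppose that each $g_i$ is 1-Lipschitz and that a solution lies within distance $R$. We seek $x$ with $\max_i g_i(x)\le\varepsilon$, and we write $\rho=R/\varepsilon$.

A single constraint already requires order $\rho^2$ queries [7]. Polyak's method [8], applied to $\max_i g_i$, uses $O(m\rho^2)$ queries. To our knowledge, this was the best dimension-free deterministic bound. It cannot be improved by a method that queries the constraints in a prescribed order (Theorem 3(iii)). This includes cyclic methods [9], simultaneous methods and the algorithm of [6].

Better bounds are known in other settings. Regularity assumptions give linear convergence [10]. For averages of Lipschitz functions, Woodworth and Srebro [11] proved that the deterministic complexity is $\Theta(m\rho)$ when *exact proximal maps* are available. Sliding methods [12,13] replace these maps by subgradient steps, but spend order $\rho^2$ steps on each function. With *randomization*, Carmon et al. [14] and Asi et al. [15] minimize a maximum with $m\rho^{2/3}+\rho^2$ queries, up to logarithmic factors.

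We prove that, in infinite dimension and for $\rho\ge16$, the deterministic complexity is

$$\Theta(m\rho+\rho^2).\tag{2}$$

Thus up to $\rho$ constraints can be handled for the same order of cost as one. For $m\ge\rho$, half-spaces attain a lower bound that holds even for exact projections. At $m=\rho$, the cost falls from $\rho^3$ to $\rho^2$. The new part of (2) is the upper bound; the lower bounds adapt constructions from [7,11].

The algorithm rests on two ideas. First, all constraints share one running point, so a single distance budget pays for all half-space projections. Second, each constraint keeps its own average of points at which it was nearly satisfied. Multipliers hold these averages together, and a constraint whose average drifts is visited twice as often from then on. Few constraints can drift, which is why (2) has no logarithmic factor.

Several ingredients are borrowed. The multiplier update is that of Spingarn's method and consensus splitting [16,17]. Inner loops with telescoping distance terms appear in [12,13]. Charging cuts to a decrease in distance is classical [8] and is used in a related way in [18]. Doubling the weight of difficult constraints recalls Clarkson's method [19], and our restart uses Haugazeau's projection onto two half-spaces (see [20]).

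Section 2 collects two elementary lemmas. Section 3 presents the algorithm, its complexity and its strong convergence. Section 4 proves optimality and gives applications, and Section 5 concludes.

## 2. Preliminary

Let $H$ be a real Hilbert space and let $B(x,R)$ denote a closed ball. We work with functions $g_1,\dots,g_m:H\to\mathbb R$ satisfying the assumptions of Section 1.1, and we put $\Omega=\{x:g_i(x)\le0\text{ for all }i\}$.

**Definition 1.** *A query $(i,p)$ returns $g_i(p)$ and some $\xi\in\partial g_i(p)$. A method is deterministic if each query and the output are functions of its input parameters and the preceding answers.*

A query determines the set

$$G=\{x\in H:\ g_i(p)+\langle\xi,x-p\rangle\le0\}\supset\Omega.\tag{3}$$

This is a half-space if $\xi\ne0$, and it is $H$ or $\emptyset$ otherwise. A query of $q_j\circ A$ uses one evaluation of $q_j$ and one application each of $A$ and $A^*$.

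**Lemma 1.** *Let $x,y,z,z'\in H$.*

*(i) $\|z-x\|^2=\|z'-x\|^2+\|z-z'\|^2+2\langle z-z',z'-x\rangle$.*

*(ii) The function $p\mapsto\langle p-y,p-x\rangle$ is convex, vanishes at $y$, and is at least $-\frac14\|y-x\|^2$.*

**Proof.** Expand the square for (i). The function in (ii) equals $\|p-\frac{x+y}2\|^2-\frac14\|y-x\|^2$. □

The next lemma is a form of the usual estimate for consensus splitting. It is important for us that $v$ is arbitrary.

**Lemma 2.** *Let $\alpha,h>0$ and let $I$ be a finite set with $\alpha|I|\le h$. Given $w,\lambda_i,p_i\in H$ for $i\in I$, put $y_i=w-\lambda_i$ and $a=w+\frac\alpha h\sum_{i\in I}(p_i-y_i)$. Then, for all $v,x\in H$,*

$$
\begin{aligned}
h\|v-x\|^2+\alpha\sum_{i\in I}\|\lambda_i+p_i-v\|^2\le{}& h\|w-x\|^2+\alpha\sum_{i\in I}\|\lambda_i\|^2\\
&+2\alpha\sum_{i\in I}\langle p_i-y_i,p_i-x\rangle+2h\langle v-a,v-x\rangle .
\end{aligned}\tag{4}
$$

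**Proof.** Put $r_i=p_i-y_i$. Then $\lambda_i=r_i-(p_i-w)$ and $\lambda_i+p_i-v=r_i-(v-w)$. Expanding gives

$$
\begin{aligned}
&\|\lambda_i+p_i-v\|^2-\|\lambda_i\|^2+\|v-x\|^2-\|w-x\|^2\\
&\qquad=2\langle r_i,p_i-x\rangle+2\langle v-w-r_i,v-x\rangle-\|p_i-w\|^2 .
\end{aligned}
$$

Drop the last term, multiply by $\alpha$ and sum over $i$. Then add $h-\alpha|I|$ times the inequality $\|v-x\|^2-\|w-x\|^2\le2\langle v-w,v-x\rangle$. □

## 3. Multirate Half-Space Relaxation Algorithm

Fix a ball $B(x_0,R)$ and a tolerance $\delta>0$. The algorithm maintains a running point $z$ and an affine function $\ell$, both shared by all constraints. It accesses a constraint only through the following procedure.

---

**Procedure Visit$(i,y,\alpha)$.**

**Initialization:** Set $\beta=\alpha$ and $S=0$.

**Iterative Step:** While $\beta>0$, let $\theta$ be the largest number in $(0,\beta]$ for which

$$z'=\frac{z+\theta y}{1+\theta}\quad\text{satisfies}\quad\|z'-z\|\le\delta .$$

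Query $(i,z')$ and form $G$ as in (3). If $G=\emptyset$, stop the whole run and return the constant function $\ell=1$. Otherwise put $z''=P_Gz$ and take one of two steps.

- *Cut step*, if $\|z-z''\|\ge\delta$. Add the function $x\mapsto\langle z-z'',x-z''\rangle$ to $\ell$, and then set $z\leftarrow z''$. If now $\ell(x_0)>R\|\nabla\ell\|$, stop the whole run and return $\ell$.
- *Accepting step*, otherwise. Set $S\leftarrow S+\theta z'$, $\beta\leftarrow\beta-\theta$ and $z\leftarrow z'$.

**Output:** $p=S/\alpha$.

---

Since $\|z'-z\|=\frac{\theta}{1+\theta}\|y-z\|$, the number $\theta$ is explicit, and either $\theta=\beta$ or $\|z'-z\|=\delta$. We call every step *extra* except the accepting step that completes a visit. Define

$$s(x)=\|z-x\|^2-2\ell(x).$$

**Lemma 3.** *Let $x\in H$, and let $s_{\rm in}$ be the function $s$ at the start of a visit.*

*(i) At any moment of the visit, after $k$ extra steps,*
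$$s(x)+k\delta^2\le s_{\rm in}(x)+\tfrac\alpha2\|y-x\|^2.$$

*(ii) If the visit is completed with $k$ extra steps, then*
$$s(x)+k\delta^2+2\alpha\langle p-y,p-x\rangle\le s_{\rm in}(x).$$

*(iii) The output $p$ is a convex combination of positions $z'$ of the running point, each satisfying $g_i(z')\le2\delta\|\xi\|$ for some $\xi\in\partial g_i(z')$.*

**Proof.** By Lemma 1(i), a cut step decreases $s(x)$ by exactly $\|z-z''\|^2\ge\delta^2$. In an accepting step we have $z-z'=\theta(z'-y)$, so $s(x)$ decreases by

$$\|z-z'\|^2+2\theta\langle z'-y,z'-x\rangle.$$

The first term equals $\delta^2$ if the step is extra. The accepted weights $\theta$ sum to at most $\alpha$, with equality on completion. Hence (i) follows from the lower bound in Lemma 1(ii), and (ii) follows from convexity.

For (iii), the inclusion $z''\in G$ gives $g_i(z')\le\langle\xi,z'-z''\rangle$, and $\|z'-z''\|\le2\delta$ in an accepting step. □

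If $p$ were the projection of $y$ onto $\{g_i\le0\}$, we would have $\langle p-y,p-x\rangle\le0$ for $x\in\Omega$. Lemma 3(ii) provides this inequality up to a term that telescopes over the visits to *all* constraints.

We now divide the constraints into groups $I_0,\dots,I_J$. Each member of $I_j$ is visited $2^j$ times per unit of time.

---

**Algorithm 1: Multirate Half-Space Relaxation Algorithm.**

**Initialization:** Choose $x_0\in H$ and $R,\varepsilon>0$. Put $\delta=\varepsilon/4$, $K=\lceil60R/\varepsilon\rceil$ and $J=\lfloor\log_4m\rfloor$. For $0\le j\le J$, put

$$h_j=2^{-j},\qquad\alpha_j=\frac{2^j}{m},\qquad m_j=\frac{h_j}{\alpha_j}=\frac m{4^j}.$$

Set $z=x_0$, $\ell=0$, all $w_j=x_0$ and all $\lambda_i=0$. Set $I_0=\{1,\dots,m\}$ and $I_j=\emptyset$ for $j\ge1$.

**Iterative Step:** For $t=0,h_J,2h_J,\dots,K-h_J$, put $t'=t+h_J$ and do the following.

1. For each $j$ with $t\in h_j\mathbb Z$, compute successively, for $i\in I_j$,
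$$y_i=w_j-\lambda_i,\qquad p_i=\mathrm{Visit}(i,y_i,\alpha_j).$$
Then set $a_j=w_j+\frac1{m_j}\sum_{i\in I_j}(p_i-y_i)$.

2. Define $v(\tau)=\frac1{J+1}\sum_{j=0}^Ja_j$ for $\tau\in[t,t')$.

3. For each $j$ with $t'\in h_j\mathbb Z$, set
$$w_j\leftarrow\frac1{h_j}\int_{t'-h_j}^{t'}v(\tau)\,d\tau,\qquad\text{and then}\qquad\lambda_i\leftarrow\lambda_i+p_i-w_j\quad(i\in I_j).$$

4. For each $j<J$ with $t'\in h_j\mathbb Z$, *promote* every $i\in I_j$ with $\|\lambda_i\|>4\cdot2^{j/2}R$: move it to $I_{j+1}$ and reset $\lambda_i=0$.

**Output:** $\bar x=\frac1K\int_0^Kv(\tau)\,d\tau$.

---

The function $v$ is piecewise constant, so all integrals are finite sums.

**Lemma 4.** *The following statements hold as long as Visit has not stopped the run.*

*(i) $\|z-x_0\|\le3R$, and the total number $n$ of extra steps is at most $4R^2/\delta^2$.*

*(ii) $|I_j|\le m_j$ for every $j$.*

*(iii) Immediately after group $j$ is updated in Step 3,*
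$$\|w_j-x_0\|\le(1+2\cdot2^{j/2})R,\qquad\|\lambda_i\|\le(4+6\cdot2^{j/2})R\quad(i\in I_j).$$

**Proof.** We argue by induction along the run, assuming that (ii) held at the start of every execution of Step 1 so far. It holds initially.

Call group $j$ *open* from the computation of $a_j$ until its next update in Step 3, and *closed* otherwise. All groups are open in Step 2. When group $j$ closes, so does group $j+1$ if $j<J$. Thus promotions involve only closed groups.

Fix any $x\in H$. For a closed group, define its energy by

$$E_j=e_j:=h_j\|w_j-x\|^2+\alpha_j\sum_{i\in I_j}\|\lambda_i\|^2 .$$

For a group opened at time $t_0$, when $v$ has been defined up to time $t_1\in[t_0,t_0+h_j]$, define

$$E_j=e_j+2\alpha_j\sum_{i\in I_j}\langle p_i-y_i,p_i-x\rangle+2\int_{t_0}^{t_1}\langle v(\tau)-a_j,v(\tau)-x\rangle\,d\tau .\tag{5}$$

Extend $v|_{[t_0,t_1)}$ by the constant $a_j$ to $[t_0,t_0+h_j)$, and let $\tilde v$ be the mean of this extension. By Lemma 1(ii) and Jensen's inequality, the integral in (5) is at least $h_j\langle\tilde v-a_j,\tilde v-x\rangle$. Lemma 2 now gives

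$$E_j\ge h_j\|\tilde v-x\|^2+\alpha_j\sum_{i\in I_j}\|\lambda_i+p_i-\tilde v\|^2\ge0.\tag{6}$$

When $t_1=t_0+h_j$, the middle expression is the value of $e_j$ after Step 3. So closing a group does not increase its energy.

Let $D$ be the sum, over all promotions so far, of the quantities $\alpha_j\|\lambda_i\|^2$ just before the reset. Consider

$$\Phi=s(x)+\sum_{j=0}^JE_j+n\delta^2+D.$$

Carrying out all the visits of a group and opening it does not increase $\Phi$, by Lemma 3(ii). Step 2 leaves $\Phi$ unchanged, because $\sum_j(v(\tau)-a_j)=0$. Step 3 does not increase $\Phi$, by (6). Step 4 only transfers terms from the energies to $D$. Initially $\Phi=(1+\sum_jh_j)\|x_0-x\|^2\le3\|x_0-x\|^2$. Leaving one spare unit for Section 4.1, we obtain

$$s(x)+\sum_{j=0}^JE_j+n\delta^2+D\le4\|x_0-x\|^2\tag{7}$$

whenever no group is partway through its visits.

During the visits of group $j$, Lemma 3(i) shows that $s(x)+n\delta^2$ exceeds its value before these visits by at most

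$$\frac{\alpha_j}2\sum_{i\in I_j}\|w_j-\lambda_i-x\|^2\le\alpha_j\sum_{i\in I_j}\big(\|w_j-x\|^2+\|\lambda_i\|^2\big)\le e_j .$$

Together with (6) and (7), this gives, at every moment,

$$s(x)+n\delta^2\le4\|x_0-x\|^2.\tag{8}$$

Inequalities (6)–(8) hold for every $x\in H$. Since the run has not stopped, the current $\ell$ satisfies $\ell(x)\le0$ at some $x\in B(x_0,R)$. For this $x$ we have $s(x)\ge\|z-x\|^2$, so (8) proves (i).

Next, (7) gives $D\le4R^2$. A promotion from group $j$ contributes more than $16\cdot4^jR^2/m$ to $D$. Hence at most $m/4^{j+1}$ indices have ever entered group $j+1$. This proves (ii) and continues the induction.

Finally, just after the update of group $j$, (7) gives $e_j\le4R^2$. Hence $\|w_j-x\|\le2\cdot2^{j/2}R$, which proves the first bound in (iii). By (i) and Lemma 3(iii), $\|p_i-x_0\|\le3R$. Therefore

$$\|p_i-w_j\|\le(4+2\cdot2^{j/2})R.$$

For $j<J$, Step 4 ensures that $\|\lambda_i\|\le4\cdot2^{j/2}R$ before the update, and the second bound follows. For $j=J$, use $m<4^{J+1}$ to get directly $\|\lambda_i\|^2\le4R^2/\alpha_J<16\cdot2^JR^2$. □

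**Theorem 1.** *Let $L_i$ bound the norms of the subgradients of $g_i$ on $B(x_0,3R)$. Algorithm 1 makes at most*

$$2m\Big\lceil\frac{60R}\varepsilon\Big\rceil+\frac{64R^2}{\varepsilon^2}\tag{9}$$

*queries and returns one of the following:*

*(a) a point $\bar x$ with $g_i(\bar x)\le L_i\varepsilon$ for every $i$;*

*(b) a continuous affine function $\ell$ with $\ell\le0$ on $\Omega$ and $\ell>0$ on $B(x_0,R)$.*

*In particular, (a) occurs whenever $\Omega$ meets $B(x_0,R)$.*

**Proof.** By Lemma 4(ii), the number of visits is at most $K\sum_jm_j/h_j\le2mK$. Charge the last query of each visit to that visit, including a query that stops the run. By Lemma 4(i), there are at most $4R^2/\delta^2$ other queries. This proves termination and (9).

Each function added to $\ell$ is nonpositive on the corresponding set $G\supset\Omega$. Thus (b) holds if the run stops in a cut step. If it stops because $G=\emptyset$, then $\Omega=\emptyset$ and (b) holds as well.

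Suppose that the run is completed, and fix $i$. Associate the interval $[t,t+h_j)$ with a visit to $i$ made at time $t$ in group $j$. These intervals partition $[0,K)$. Let $\bar x_i$ be the average of the outputs $p_i$, weighted by the lengths of their intervals. Lemma 3(iii), Lemma 4(i) and convexity give

$$g_i(\bar x_i)\le2\delta L_i=L_i\varepsilon/2.\tag{10}$$

Let $\lambda_i^{(j)}$ be the last value of $\lambda_i$ in group $j$, before any reset, and let it be zero if $i$ never enters that group. Each update in Step 3 adds to $h_j\lambda_i$ the integral of $p_i-v(\tau)$ over the corresponding interval. Consequently,

$$K(\bar x_i-\bar x)=\sum_{j=0}^Jh_j\lambda_i^{(j)}.$$

By Lemma 4(iii),

$$\|\bar x_i-\bar x\|\le\frac RK\sum_{j\ge0}2^{-j}\big(4+6\cdot2^{j/2}\big)<\frac{30R}K\le\frac\varepsilon2.\tag{11}$$

The point $\bar x$ is the mean of the $K$ updated values of $w_0$, so it lies in $B(x_0,3R)$. The subgradient inequality at $\bar x$, together with (10) and (11), yields

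$$g_i(\bar x)\le g_i(\bar x_i)+L_i\|\bar x-\bar x_i\|\le L_i\varepsilon.\qquad\square$$

**Remark 1.**

i. Algorithm 1 uses neither the numbers $L_i$ nor $\|A\|$. No Slater condition, smoothness or error bound is assumed.

ii. Each query is accompanied by $O(1)$ vector operations. Steps 1–4 need $O(m+(J+1)2^J)=O(m)$ further operations per unit of time. So the total number of vector operations also has the order (9). The storage is $O(m)$ vectors.

We next remove the need for $R$ and recover the limit $P_\Omega u$ obtained in [6]. For $x_0\in H$, write $W(x_0)=\{x:\langle u-x_0,x-x_0\rangle\le0\}$.

---

**Algorithm 2: Approximation of the nearest solution.**

**Initialization:** Choose $u\in H$ and $\varepsilon>0$, and set $x_0=u$.

**Test$(R)$:** Put $r=(\|x_0-u\|^2+R^2)^{1/2}$. Run Algorithm 1 with parameters $x_0,R,\varepsilon$ and the additional constraint $\|x-u\|-r\le0$.

- If it returns a point, the test *succeeds*. Store this point as $x^\varepsilon$ and set $\bar r=r$.
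- Otherwise the test *fails*. Let $\ell'$ be the sum of the terms of $\ell$ that come from $g_1,\dots,g_m$. Replace $x_0$ by the projection of $u$ onto $W(x_0)\cap\{\ell'\le0\}$.

**Iterative Step:** Perform Test$(\varepsilon)$, Test$(2\varepsilon)$, Test$(4\varepsilon),\dots$ until the first success. Then, while $\Delta:=\bar r^2-\|x_0-u\|^2>\varepsilon^2$, perform Test$(\sqrt{\Delta/2})$.

**Output:** The last stored point $x^\varepsilon$.

---

The projection onto an intersection of two half-spaces has a closed form [20].

**Theorem 2.** *Assume $\Omega\ne\emptyset$ and put $d=\operatorname{dist}(u,\Omega)$. Let $L_i$ bound the norms of the subgradients of $g_i$ on $B(u,7d+3\varepsilon)$. Algorithm 2 makes $O\big(m(1+d/\varepsilon)+d^2/\varepsilon^2\big)$ queries, with an absolute implied constant, and*

$$\|x^\varepsilon-u\|\le d+2\varepsilon,\qquad g_i(x^\varepsilon)\le L_i\varepsilon\quad(1\le i\le m).\tag{12}$$

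*Moreover, $x^\varepsilon\to P_\Omega u$ strongly as $\varepsilon\to0$.*

**Proof.** We claim that $\Omega\subset W(x_0)$ and $\|x_0-u\|\le d$ throughout. This holds initially. No empty set $G$ occurs, and $\ell'\le0$ on $\Omega$. So every new $x_0$ is the projection of $u$ onto a closed convex superset of $\Omega$, which proves the claim.

For $x\in W(x_0)$ we have $\|x-u\|^2\ge\|x-x_0\|^2+\|x_0-u\|^2$. Hence

$$W(x_0)\cap B(u,r)\subset B(x_0,R).$$

In a failed test, $\ell>0$ on $B(x_0,R)$, while $\ell-\ell'\le0$ on $B(u,r)$. Thus $W(x_0)\cap\{\ell'\le0\}$ misses $B(u,r)$. A failed test therefore increases $\|x_0-u\|^2$ by more than $R^2$, and in particular $R<d$.

It follows that the first success occurs at some $R_1\le\max\{\varepsilon,2d\}$, and then $\Delta=R_1^2$. Every later test at least halves $\Delta$, whether it succeeds or fails. The $k$th later test thus has

$$\varepsilon/\sqrt2<R\le2^{-k/2}R_1.$$

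Summing (9) over both phases gives geometric series and proves the query bound.

All the balls $B(x_0,3R)$ lie in $B(u,7d+3\varepsilon)$, and at termination $\bar r^2\le d^2+\varepsilon^2$. Theorem 1, applied to the last successful test, gives (12).

Let $\varepsilon\to0$ along any sequence. By (12) and weak lower semicontinuity, every weak cluster point of $x^\varepsilon$ lies in $\Omega\cap B(u,d)=\{P_\Omega u\}$. Hence $x^\varepsilon\rightharpoonup P_\Omega u$. Since also $\limsup\|x^\varepsilon-u\|\le\|P_\Omega u-u\|$, the convergence is strong. □

## 4. Optimality and Applications

Part (i) of the next theorem is the classical bound of Nemirovsky and Yudin [7]. Part (ii) adapts the construction of Woodworth and Srebro [11] to affine sets.

**Theorem 3.** *Let $H$ be infinite-dimensional, and let a deterministic method make at most $T\ge1$ queries and return $\hat x$. For each statement below, there are nonnegative 1-Lipschitz convex functions $g_1,\dots,g_m$, with a common zero in $B(0,R)$, for which it holds.*

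*(i) $\frac1m\sum_ig_i(\hat x)\ge R/\sqrt{T+1}$.*

*(ii) If $m\ge2$, then $\frac1m\sum_ig_i(\hat x)\ge R/(4(k+1))$, where $k=\lceil T/\lfloor m/2\rfloor\rceil$. Here each $g_i$ is the distance to an affine subspace, and queries may also return exact projections.*

*(iii) If the sequence of queried indices is prescribed in advance, then $\max_ig_i(\hat x)\ge R/\sqrt{\lfloor T/m\rfloor+1}$.*

**Proof.** We may assume that exactly $T$ queries are made.

(i) Put $b=R/\sqrt{T+1}$, and let every $g_i$ equal

$$g(x)=\max\Big\{0,\ \max_{1\le r\le T+1}\big(b-\langle x,e_r\rangle\big)\Big\}.$$

The orthonormal vectors $e_r$ are chosen during the run. At query $t$, choose $e_t$ orthogonal to the first $t$ query points. Choose $e_{T+1}$ orthogonal to all query points and to $\hat x$.

At the $t$th query point, all terms with $r\ge t$ equal $b$. So the value, and the subgradient $-e_r$ with the smallest maximizing index $r$, are determined by $e_1,\dots,e_t$. The answers are therefore consistent with the final function. Finally, $g(b\sum_re_r)=0$ and $g(\hat x)\ge b$.

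(ii) Divide the queries into $k$ consecutive phases of at most $\lfloor m/2\rfloor$ queries each. Put $\chi_{i,r}=0$ if $i$ is queried in phase $r$, and $\chi_{i,r}=1$ otherwise. Fix a unit vector $e_0$. After phase $r$, choose a unit vector $e_r$ orthogonal to $e_0,\dots,e_{r-1}$ and to all query points so far. Choose $e_k$ orthogonal to $\hat x$ as well.

Write $x^{(r)}=\langle x,e_r\rangle$ and $b=R/\sqrt{k+1}$. Let $g_i$ be the distance to

$$V_i=\{x:\ x^{(0)}=b,\ \ x^{(r-1)}=x^{(r)}\text{ whenever }\chi_{i,r}=1\}.$$

Every $V_i$ contains $b\sum_re_r$.

Suppose that $(i,x)$ is queried in phase $r$. Then $x^{(r)}=\dots=x^{(k)}=0$, and no equation of $V_i$ links these coordinates to the earlier ones. Hence $P_{V_i}x$ is determined by $x$, by $e_0,\dots,e_{r-1}$ and by $\chi_{i,1},\dots,\chi_{i,r-1}$, all of which are already fixed. This projection determines the value and a subgradient of $g_i$, so the answers are consistent.

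The map $x\mapsto(x^{(0)},x^{(1)}-x^{(0)},\dots,x^{(k)}-x^{(k-1)})$ into $\mathbb R^{k+1}$ has norm at most 2. Apply it to $\hat x-P_{V_i}\hat x$ and use the Cauchy–Schwarz inequality to get

$$g_i(\hat x)\ge\frac1{2\sqrt{k+1}}\Big(|\hat x^{(0)}-b|+\sum_{r=1}^k\chi_{i,r}|\hat x^{(r)}-\hat x^{(r-1)}|\Big).$$

For each $r$, at least half of the numbers $\chi_{i,r}$ equal 1. Since $\hat x^{(k)}=0$, the average over $i$ of the expression in parentheses is at least $b/2$. This proves (ii).

(iii) Some index is queried at most $\lfloor T/m\rfloor$ times. Use the construction of (i) for that index, and let the other functions be zero. □

These examples are MSSFPs with $H_1=H_2$ and $A=I$.

**Corollary 1.** *Let $H$ be infinite-dimensional, $m\ge1$ and $\rho=R/\varepsilon\ge16$. Consider systems of $m$ convex 1-Lipschitz constraints with a solution in a given ball of radius $R$. The least worst-case number of queries with which a deterministic method achieves $\max_ig_i\le\varepsilon$ is $\Theta(m\rho+\rho^2)$. A deterministic method with a prescribed sequence of indices needs at least $m(\rho^2-1)$ queries.*

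**Proof.** Theorem 1 gives the upper bound. Theorem 3 gives $T\ge\rho^2-1$ and

$$T\ge\lfloor m/2\rfloor(\rho/4-2)\ge\lfloor m/2\rfloor\rho/8.$$

The last assertion follows from Theorem 3(iii). □

### 4.1. Reducing the Number of Operator Applications

Applying $A$ may cost much more than evaluating a constraint. If a bound on $\|A\|$ is available, the two costs can be separated.

**Theorem 4.** *Suppose that all $c_i$ and $q_j$ are $L$-Lipschitz, that a positive number $\sigma\ge\|A\|$ is known, and that $\Omega$ meets a given ball $B(u,R_0)$. For $0<\varepsilon\le R_0$, a deterministic method finds $\bar x$ with*

$$c_i(\bar x)\le L\varepsilon,\qquad q_j(A\bar x)\le2\sigma L\varepsilon\qquad\text{for all }i,j.$$

*It uses $O(mR_0/\varepsilon+R_0^2/\varepsilon^2)$ queries of individual functions $c_i,q_j$, and only $O(R_0/\varepsilon)$ applications of $A$ and $A^*$.*

**Proof.** Work in $H=H_1\times H_2$ with the constraints $c_i(x)\le0$ and $q_j(\sigma y)\le0$. Define

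$$U(x,y)=\frac{\sigma^{-1}Ax-y}{\sqrt2},\qquad P=I-U^*U,\qquad\|v\|_P^2=\langle Pv,v\rangle.$$

Since $\|U\|\le1$, we have $0\preceq P\preceq I$. Take $x_0=(u,\sigma^{-1}Au)$ and $R=\sqrt2R_0$. There is a point $x^*\in B(x_0,R)\cap\ker U$ satisfying all the constraints.

Run Algorithm 1 with one additional group of period 1, which performs a linearized multiplier step. It holds a vector $\mu$, initially zero. When group 0 opens, set

$$a_*=w_0-U^*(\mu+Uw_0).$$

In Step 2, average the $J+2$ vectors $a_*,a_0,\dots,a_J$. After each update of $w_0$, set $\mu\leftarrow\mu+Uw_0$. This takes $O(K)$ applications of $A$ and $A^*$ in total.

For every $v\in H$ we have $v-a_*=P(v-w_0)+U^*(\mu+Uv)$. Since $Ux^*=0$, it follows that

$$\|v-x^*\|_P^2+\|\mu+Uv\|^2\le\|w_0-x^*\|_P^2+\|\mu\|^2+2\langle v-a_*,v-x^*\rangle.\tag{13}$$

Give the new group the energy $e_*=\|w_0-x^*\|_P^2+\|\mu\|^2$ when closed. When it is open, add $2\int_{t_0}^{t_1}\langle v(\tau)-a_*,v(\tau)-x^*\rangle\,d\tau$, as in (5). The proof of (6), with (13) in place of (4), shows that this energy is nonnegative and does not increase on closing. Its initial value is at most $\|x_0-x^*\|^2$, which is the spare unit in (7).

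Thus (7) and (8) hold at $x=x^*$ with the new energy included. Since $\ell(x^*)\le0$ throughout, the run is completed, and the proofs of Lemma 4 and Theorem 1 apply with this $x$. The query bound (9) holds, and the output $(\bar x,\bar y)$ satisfies $c_i(\bar x)\le L\varepsilon$ and $q_j(\sigma\bar y)\le\sigma L\varepsilon$.

At the end, $\mu=KU(\bar x,\bar y)$ and $\|\mu\|\le2R$. Hence $\|A\bar x-\sigma\bar y\|\le2\sqrt2\,\sigma R/K\le\sigma\varepsilon$, which gives the bound on $q_j(A\bar x)$. □

The order $R_0/\varepsilon$ is also the known worst-case number of operator applications for a single linear equation [21].

### 4.2. Application to Inconsistent Constraints

With noisy data, $\Omega$ may be empty. One then minimizes the largest or the average violation. The following result applies to the violations $f_i=\max\{g_i,0\}$, and equally to arbitrary Lipschitz convex functions.

**Theorem 5.** *Let $f_1,\dots,f_m$ be convex and $L$-Lipschitz on $H$, with $L>0$ known. Let $u\in H$ and $0<\varepsilon\le R$. For either $F=\max_if_i$ or $F=\frac1m\sum_if_i$, a deterministic method finds $\bar x\in H$ with*

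$$F(\bar x)\le\min_{B(u,R)}F+L\varepsilon$$

*using $O(mR/\varepsilon+R^2/\varepsilon^2)$ queries. In infinite dimension and for $R/\varepsilon\ge16$, this order is optimal among deterministic methods.*

**Proof.** Optimality follows from Theorem 3(i),(ii), as in Corollary 1.

*The maximum.* Maintain a lower bound $b$ on the minimum and a point of $B(u,R)$ with value at most $b+\Delta$. Initially the point is $u$, with $b=F(u)-LR$ and $\Delta=LR$. While $\Delta>L\varepsilon$, run Algorithm 1 on $B(u,R)$, with accuracy $\Delta/(8L)$, for the constraints

$$f_i(x)-b-\Delta/2\le0\quad(1\le i\le m),\qquad\|x-u\|-R\le0.$$

In case (b) of Theorem 1, replace $(b,\Delta)$ by $(b+\Delta/2,\Delta/2)$. In case (a), the projection of the output onto $B(u,R)$ has value at most $b+3\Delta/4$. Keep this point and replace $\Delta$ by $3\Delta/4$. The accuracies decrease geometrically within $(\varepsilon/8,R/8]$, so summing (9) gives the claim.

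*The average.* One group suffices. Put

$$K=\lceil2R/\varepsilon\rceil,\qquad k=\lceil K/m\rceil,\qquad\theta=\frac1{mk},\qquad\gamma=\frac RL.$$

Start with $z=w=u$ and $\lambda_i=0$. In each of $K$ rounds, for $i=1,\dots,m$, put $y_i=w-\lambda_i$ and repeat $k$ times

$$z'=\frac{z+\theta y_i}{1+\theta},\qquad z\leftarrow z'-\theta\gamma\xi,\qquad\xi\in\partial f_i(z').$$

Let $p_i$ be the mean of these $k$ points $z'$. At the end of the round, set $w\leftarrow\frac1m\sum_ip_i$ and then $\lambda_i\leftarrow\lambda_i+p_i-w$. Return the mean $\bar x$ of the $K$ updated values of $w$. The number of queries is $Kmk\le K(m+K)$.

Fix $x\in B(u,R)$. By Lemma 1(i) and the subgradient inequality, each inner step decreases $\|z-x\|^2$ by at least

$$2\theta\langle z'-y_i,z'-x\rangle+2\theta\gamma\big(f_i(z')-f_i(x)\big)-\theta^2R^2.\tag{14}$$

Since $\sum_i\lambda_i=0$, the updated $w$ is the point $a$ of Lemma 2 with $h=1$ and $\alpha=1/m$. Sum (14) over a round, use Jensen's inequality, and add (4) with $v=a$. Then sum over the rounds. Let $\bar x_i$ be the mean of the $K$ points $p_i$, and let $\Lambda^2=\frac1m\sum_i\|\lambda_i\|^2$ at the end. We obtain

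$$\Lambda^2+2\gamma K\Big(\frac1m\sum_if_i(\bar x_i)-F(x)\Big)\le2R^2+Kmk\,\theta^2R^2\le3R^2 .$$

Finally, $\bar x_i-\bar x=\lambda_i/K$. Therefore

$$F(\bar x)-F(x)\le\frac{3R^2-\Lambda^2}{2\gamma K}+\frac{L\Lambda}K=\frac L{2RK}\big(4R^2-(\Lambda-R)^2\big)\le\frac{2LR}K\le L\varepsilon.\qquad\square$$

For averages, Theorem 5 improves the $O(m\rho^2)$ bound of deterministic incremental subgradient methods [22]. When $m\ge\rho$, it attains with subgradients alone the order $m\rho$ that [11] attains with proximal maps.

## 5. Conclusions

For Lipschitz convex constraints, the dimension-free deterministic cost of solving the MSSFP by half-space relaxation is $\Theta(mR/\varepsilon+R^2/\varepsilon^2)$ when $R/\varepsilon\ge16$. This cost can be attained without knowing the operator norm and with strong convergence to the nearest solution.

Accuracy here is measured by constraint violation, and no rate is claimed for the distance to $P_\Omega u$. Randomized methods retain a better dependence on $m$ when $m$ is large [15]. We have not optimized the constants or tested the algorithms numerically. It remains open whether the optimal deterministic count can be reached while storing only a bounded number of vectors.
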